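# On k-Anonymity and the Curse of Implicit Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggarwal showed that k-anonymity collapses when many independent attributes are generalized to ranges which each hold a fraction $f$ of the records. He suggested that for correlated data the same analysis describes the effect of the *implicit* dimensionality. We determine how far this is true when the implicit dimensionality is the exact rank $r$ of the covariance matrix, and the ranges are chosen optimally. We consider tables without ties which have $N$ records and $d$ attributes.

For $f\le 1/3$, we construct arbitrarily large tables of rank two, with $N+3$ attributes, in which no two records can be published together. We then show that a generalization of this construction is asymptotically extremal. If $f$ is fixed, $r$ and $d/r$ tend to infinity, and $N/k=(d/r)^{\theta r}$, then the worst-case fraction of suppressed records tends to $\min\{1,(1-f)/\theta\}$ for $0<\theta<1$, and to zero for $\theta>1$. We also find the much smaller number of records needed by a single Gaussian cluster with random linear attributes.

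## 1 Introduction

Tables of personal data often have hundreds of attributes, any of which may be known to an adversary. The k-anonymity model [12] protects such a table by replacing values with ranges, so that each published record coincides with at least $k-1$ others. Records which cannot be hidden in this way are suppressed. Optimal anonymization is NP-hard [10], and heuristics such as Mondrian [8] are used in practice. A more basic question is whether a useful anonymization exists at all.

Aggarwal [1] studied this question when each range may contain at most a fraction $f$ of the records. For independent attributes, a non-empty grid cell is unlikely to contain a second record once $d$ is appreciably larger than $\ln N/\ln(1/f)$. For $f=1/2$ and the population of the United States, this threshold is about 28. He also proposed, informally, that the calculation represents the behavior of general data with increasing implicit dimensionality.

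Later work has used correlations to improve anonymization. Zakerzadeh, Aggarwal and Barker [15] regard independent attributes as the pathological case, and show experimentally that correlations can be exploited by fragmenting the table. Boedihardjo, Strohmer and Vershynin [3] form groups from the leading principal components and prove that the covariance is approximately preserved. Neither approach controls all ranges of a group simultaneously. We know of no earlier result which determines what low rank guarantees in the model of [1]. We prove the following for tables without ties and fixed $f\in(0,1)$.

- **Bounded rank is no protection.** For fixed $r$, the largest table in which every record must be suppressed has between $c\,k\,d^{\lfloor(1-f)r-f\rfloor}$ and $C\,k\,d^{\lfloor(1-f)r\rfloor}$ records. This gives $\Theta(kd)$ for $r=2$ and $f\le1/3$, and $\Theta(kd^{(r-1)/2})$ for odd $r$ and $f=1/2$.

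- **The worst case is governed by $r\ln(d/r)$.** When $r$ and $d/r$ grow, almost total suppression can be forced until $\ln(N/k)$ reaches $(1-f)\,r\ln(d/r)$. The worst-case suppression then falls along a hyperbola to $1-f$, and drops to zero at $r\ln(d/r)$.

- **One Gaussian cluster is far from the worst case.** In the same limit, with random linear attributes, the threshold for $\ln(N/k)$ is $\frac r2\ln\min\{r,\ln(d/r)\}$. In contrast, $r+1$ suitably elongated Gaussian clusters force almost total suppression up to $(1-f)\,r\ln(d/r)$.

We use several known tools. Bases of maximum determinant are classical, and appear as barycentric spanners in [2]. Lemma 3 is the volume estimate of Carl and Pajor [4] and Gluskin [6]. The determinant estimate in Lemma 4 goes back to Dvoretzky and Rogers (see [11]). Point sets with three thin arms are familiar from constructions for halving lines [5].

Section 2 presents the construction and the matching anonymization. Section 3 treats Gaussian clusters, and Section 4 summarizes the results and their limits.

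## 2 The Privacy Model

A *table* $T$ consists of $N$ records in $\mathbb R^d$. We always require the $N$ values of each attribute to be distinct, since a frequently repeated value would prevent anonymization for a trivial reason. The *implicit dimensionality* of $T$ is the dimension of the affine hull of its records, which equals the rank of its covariance matrix. Throughout, $k\ge2$, $0<f<1$ and $1\le r\le d$.

**Definition 1** *A set $S$ of records is admissible if, for every attribute, the smallest closed interval containing the values of $S$ contains the values of at most $fN$ records of $T$. The suppression $\sigma(T)$ is the least fraction of records left uncovered by a family of disjoint admissible sets, each of size at least $k$.*

The ranges may depend on the data in any way, and the ranges of different groups may overlap. Lower bounds on $\sigma(T)$ therefore apply to every algorithm which forms such groups.

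| Notation | Definition |
|---|---|
| $N$, $d$ | Numbers of records and attributes |
| $r$ | Bound on the implicit dimensionality |
| $f$ | Largest fraction of records allowed in a range |
| $\sigma^*(N,k,d,r)$ | Maximum of $\sigma(T)$ over tables with these parameters |
| $N^*(k,d,r)$ | Largest $N$ for which $\sigma^*(N,k,d,r)=1$ |
| $B(H,a)$ | $\sum_{i=0}^{a}\binom Hi$, at most $(eH/a)^a$ for $1\le a\le H$ |

Table 1: Notation

It helps to begin in the plane. Place a short needle at each corner of a triangle, pointing at the next corner, and spread a third of the records along each needle. If the needles have length $\varepsilon$, then a strip of width $O(\varepsilon^2)$ can contain one whole needle and cross the next needle at any chosen place. Two records on opposite sides of this strip have a third of the table between them in the corresponding linear attribute. In this way each needle prevents the next one from being anonymized.

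The general construction places $a$-dimensional clusters at the corners of a simplex. It also allows *passive* records near the origin, which serve only to fill the ranges of the others.

**Lemma 1** *Let $n,a,b,L,A$ be positive integers with $a<n$, and put $q=\lceil (n-1)/b\rceil$. Suppose that*

$$(b+1)\lceil N/n\rceil\le(1-f)N,\qquad A\le\min\Big\{\frac Nn,\ \frac{(1-f)N}{a+1},\ (k-1)L^a\Big\}.\tag{1}$$

*For every $d\ge n(L-1)+2nq$, there is a table of implicit dimensionality at most $n$ in which $nA$ of the $N$ records belong to no admissible set of size at least $k$. If $nA=N$, then implicit dimensionality at most $n-1$ and $d\ge n(L-1)+nq$ suffice.*

**Proof:** We place the records in $\mathbb R^n$ and use linear functions as attributes. Index the unit vectors $\mathbf e_s$ by $s\in\mathbb Z_n$, and let $J_s=\{s+1,\dots,s+a\}$. For small $\varepsilon>0$, define the *sites*

$$x(s,w)=\mathbf e_s+\varepsilon\sum_{i\in J_s}w_i(\mathbf e_i-\mathbf e_s),\qquad w\in\{1,\dots,L\}^{J_s}.\tag{2}$$

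Divide the records into $n$ classes of size $\lfloor N/n\rfloor$ or $\lceil N/n\rceil$. In class $s$, call $A$ records *active* and put them on the sites $x(s,\cdot)$, with at most $k-1$ on each site. Put the remaining, passive, records of the class at $-\varepsilon^2\mathbf e_s$.

For each $s$, partition $\mathbb Z_n\setminus\{s\}$ into $q$ blocks $V$ of size at most $b$. The attributes are

$$g_{i,t}(x)=\frac{x_i}{\varepsilon}-t\sum_{v:\,i\in J_v}x_v,\qquad h^{\pm}_{s,V}(x)=x_s\pm\sum_{v\in V}x_v,$$

where $i\in\mathbb Z_n$ and $t\in\{\frac32,\frac52,\dots,L-\frac12\}$. There are $n(L-1)+2nq$ of them, and we repeat attributes if $d$ is larger.

Let $x$ be an active record of class $s$, and let $y$ be a record which is not on the same site. We claim that, for small $\varepsilon$, some attribute places at least $fN$ records strictly between $x$ and $y$. All limits below are for $\varepsilon\to0$.

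*Case 1: $y$ is active and in class $s$.* Write $x=x(s,w)$ and $y=x(s,w')$. Choose $i\in J_s$ and $t$ strictly between $w_i$ and $w'_i$. At any site we have

$$g_{i,t}(x(v,w''))\longrightarrow\begin{cases}w''_i-t&\text{if } i\in J_v,\\ +\infty&\text{if } i=v,\\ 0&\text{otherwise.}\end{cases}$$

At passive records the limit is zero. The limits at $x$ and $y$ have opposite signs, and only the active records of $a+1$ classes have a nonzero limit. Hence at least $N-(a+1)A\ge fN$ records lie between $x$ and $y$.

*Case 2: $y$ is active and in class $v\ne s$.* Take the block $V$ containing $v$. Then $h^-_{s,V}$ tends to $1$ at $x$, to $-1$ at $y$, and to $0$ on every class outside $V\cup\{s\}$. By (1), those classes contain at least $fN$ records.

*Case 3: $y$ is passive and in class $v$.* Take a block with $v\in V\cup\{s\}$. Then $h^+_{s,V}(x)\to1$ and $h^+_{s,V}(y)=-\varepsilon^2$. On the classes outside $V\cup\{s\}$, the attribute is nonnegative and tends to zero. Those records again lie between $x$ and $y$.

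This proves the claim. Fix a sufficiently small $\varepsilon$. The claim involves finitely many strict inequalities, so it survives a small generic displacement of the records in $\mathbb R^n$, which removes all ties. Counting $x$ and $y$ themselves, the relevant interval holds more than $fN$ records. An admissible set containing an active record is therefore confined to the records of one site, and has size at most $k-1$.

If $nA=N$, there are no passive records and the attributes $h^+$ are unnecessary. All sites lie in the hyperplane $\sum_i x_i=1$. None of the remaining attributes is constant on this hyperplane, so the displacement can be made within it. ∎

**Corollary 1** *For every $L\ge1$, there are tables with $\sigma(T)=1$ and the following parameters:*

1. *$f\le1/3$, $r=2$, $N=3(k-1)L$ and $d=3L+3$.*
2. *$f\le1/2$, any odd $r\ge3$, $N=(k-1)(r+1)L^{(r-1)/2}$ and $d=(r+1)(L+2)$.*

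**Proof:** Apply Lemma 1 with $n=r+1$ and $A=N/n$. Take $a=b=1$ in the first case and $a=b=(r-1)/2$ in the second. ∎

For comparison with the numbers in [1], let $f=1/2$ and $k=2$. With $r=9$ and $L=75$, we obtain more than $3\cdot10^8$ records with 770 attributes, no two of which can be published together. With $r=11$ and $L=55$, we obtain more than $6\cdot10^9$ such records with 684 attributes.

We next show that the construction can hardly be improved. Every slab which separates two records must itself contain many records. We will choose $r$ slabs which control all the others. An average record lies in about $fr$ of them or more, and this leaves only about $(1-f)r$ directions in which it can be finely distinguished. The first step is to reduce the number of slabs.

**Lemma 2** *Let $m$ be a positive integer with $(f-1/m)N\ge1$, and let $H=md$. There are functions $\ell_1,\dots,\ell_H$, each an increasing affine function of one attribute and with every attribute represented, such that:*

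1. *Each slab $\{|\ell_s|\le1\}$ contains at least $(f-1/m)N$ records.*
2. *Each inadmissible set contains records $x,y$ with $\ell_s(x)\le-1$ and $\ell_s(y)\ge1$ for some $s$.*

**Proof:** Put $g=\lceil N/m\rceil$ and $\omega=\lfloor fN\rfloor+2-g$. Then $\omega>(f-1/m)N$, and $2\le\omega\le N$. Sort the records by one attribute, and consider the windows of $\omega$ consecutive records which start at positions $1,1+g,1+2g,\dots$. There are between one and $m$ such windows. For each of them, rescale the attribute to equal $-1$ at its first record and $1$ at its last. Do this for all attributes, and repeat functions to obtain exactly $H$.

The first property is immediate. An inadmissible set spans at least $\lfloor fN\rfloor+1=\omega+g-1$ consecutive positions in some attribute. These positions include a whole window, which gives the second property. ∎

The following known estimate [4, 6] is proved here to make its constant explicit.

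**Lemma 3** *Let $u_1,\dots,u_H\in\mathbb R^r$ have length at most one, where $H\ge r$, and let $\lambda=\ln(2H/r)$. Then $K=\{z:|u_s\cdot z|\le1\text{ for all }s\}$ has volume at least $(\pi/(4\lambda))^{r/2}$.*

**Proof:** Let $Z$ be a centered Gaussian vector with covariance $I/(2\lambda)$. Each event $|u_s\cdot Z|>1$ has probability at most $e^{-\lambda}=r/(2H)$. Šidák's inequality [13] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we get

$$P(Z\in K)\ge(1-r/(2H))^H\ge2^{-r}.$$

The density of $Z$ is at most $(\lambda/\pi)^{r/2}$, and the result follows. ∎

**Lemma 4** *Let $u_1,\dots,u_H$ span $\mathbb R^r$, and suppose that $u_1,\dots,u_r$ have the largest absolute determinant among all choices of $r$ of them. Let $\Pi=\{z:|u_i\cdot z|\le1\text{ for }i\le r\}$. There is a set $P\subset\Pi$ of size at most*

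$$Q=\Big(\min\big\{r+1,\ 12\sqrt{\ln(2H/r)}\big\}\Big)^r$$

*such that every $p\in\Pi$ has a point $p'\in P$ with $|u_s\cdot(p-p')|<1$ for all $s\le H$.*

**Proof:** By Cramer's rule, each $u_s$ is a combination of $u_1,\dots,u_r$ with coefficients in $[-1,1]$. In the coordinates $u_i\cdot z$, the set $\Pi$ is the cube $[-1,1]^r$. Divide it into $(r+1)^r$ equal subcubes and take their centers. The error is at most $r/(r+1)$, which proves the first bound.

For the second bound, change variables linearly so that the smallest ellipsoid containing all $\pm u_s$ is the unit ball. John's theorem [7] then gives weights $\beta_s\ge0$ with $\sum_s\beta_su_su_s^{\mathsf T}=I$ and $\sum_s\beta_s=r$. Let $\Delta=|\det(u_1,\dots,u_r)|$. By the Cauchy–Binet formula,

$$1=\sum_{|R|=r}\det\big((u_s)_{s\in R}\big)^2\prod_{s\in R}\beta_s\le\Delta^2\,\frac{r^r}{r!}\le\Delta^2e^r.$$

Hence $\operatorname{vol}\Pi=2^r/\Delta\le(2\sqrt e)^r$.

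Let $K$ and $\lambda$ be as in Lemma 3, so that $K\subset\Pi$. Let $P$ be a maximal subset of $\Pi$ with pairwise distances at least one in the norm $\max_s|u_s\cdot z|$. Maximality gives the required approximation. The sets $p'+K/2$ have disjoint interiors and lie in $\frac32\Pi$. Therefore

$$|P|\le3^r\,\frac{\operatorname{vol}\Pi}{\operatorname{vol}K}\le\big(12\sqrt{e\lambda/\pi}\big)^r\le\big(12\sqrt\lambda\big)^r.\qquad∎$$

We can now describe the anonymization.

**Lemma 5** *Let $m$ and $H$ be as in Lemma 2, and let $Q$ be as in Lemma 4. For every integer $a\ge0$,*

$$\sigma^*(N,k,d,r)\le\frac{(1-f+1/m)\,r}{a+1}+\frac{k-1}{N}\,2^r\,Q\,B(H,a).\tag{3}$$

*In addition,*

$$\sigma^*(N,k,d,r)\le\frac{k-1}{N}\,B(H,r).\tag{4}$$

**Proof:** Both right-hand sides increase with $r$ for $r\le H$. We may therefore assume that the implicit dimensionality is exactly $r$, and identify the affine hull with $\mathbb R^r$. The attributes determine a point of the hull, so the linear parts $u_s$ of the functions $\ell_s$ span $\mathbb R^r$.

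Call $\{s:\ell_s(z)>0\}$ the *pattern* of a point $z$. An arrangement of $H$ hyperplanes in $\mathbb R^j$ has at most $B(H,j)$ open cells [9]. Hence a $j$-dimensional flat carries at most $B(H,j)$ patterns. Indeed, after raising the thresholds slightly, a chosen representative of each pattern lies in an open cell.

By Lemma 2, the records with a given pattern form an admissible set. Suppressing the sets with fewer than $k$ members proves (4).

To prove (3), number the functions as in Lemma 4, and use $\ell_1,\dots,\ell_r$ as coordinates. Then $\Pi=[-1,1]^r$. For a record $x$, let $J(x)=\{i\le r:|x_i|>1\}$. By Lemma 2,

$$\sum_x|J(x)|\le(1-f+1/m)\,rN.$$

Suppress all records with $|J(x)|\ge a+1$. Their fraction is at most the first term of (3).

For each remaining record, let $p(x)\in\Pi$ be obtained by setting the coordinates in $J(x)$ to zero. Choose its approximation $p'(x)\in P$ from Lemma 4, and put

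$$\hat x=x-p(x)+p'(x).$$

Then $|\ell_s(x)-\ell_s(\hat x)|<1$ for every $s$. Group the records by the pattern of $\hat x$. If $\ell_s(x)\le-1$ and $\ell_s(y)\ge1$, then $\ell_s(\hat x)<0<\ell_s(\hat y)$, so $x$ and $y$ are in different groups. By Lemma 2, every group is admissible.

The point $\hat x$ lies in the flat through $p'(x)$ spanned by the coordinate directions in $J(x)$. There are at most $2^rQ$ such flats, each of dimension at most $a$. Hence there are at most $2^rQ\,B(H,a)$ groups. Suppressing those with fewer than $k$ members gives the second term. ∎

We first combine the two bounds for fixed implicit dimensionality.

**Theorem 1** *For every $r$ and $f$, there are constants $c,C>0$ such that, for all $k\ge2$ and $d\ge r$,*

$$c\,k\,d^{\lfloor(1-f)r-f\rfloor}\le N^*(k,d,r)\le C\,k\,d^{\lfloor(1-f)r\rfloor}.$$

*The exponents differ by at most one. They are equal when the fractional part of $(1-f)r$ is at least $f$, and in particular when $1/f$ is an integer which does not divide $r$.*

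**Proof:** For the upper bound, take $a=\lfloor(1-f)r\rfloor$. Fix $m>1/f$ so large that the first term of (3) is less than one. If $\sigma^*=1$, then either $N<1/(f-1/m)$, or the second term of (3) is bounded below by a positive constant. Since $Q\le(r+1)^r$ and $B(md,a)=O(d^a)$, both cases give $N=O(kd^a)$.

For the lower bound, take $n=r+1$ and $a=\lfloor(1-f)n\rfloor-1=\lfloor(1-f)r-f\rfloor$. The trivial bound $N^*\ge k-1$ covers $a\le0$ and bounded $d$. Otherwise, apply Lemma 1 with

$$b=a,\qquad L=\lfloor d/(2n)\rfloor,\qquad A=(k-1)L^a,\qquad N=nA.$$

Condition (1) holds because $a+1\le(1-f)n$, and the number of attributes suffices for large $d$. ∎

When $r$ grows, the two bounds give the whole limiting curve, apart from the value at its jump.

**Theorem 2** *Fix $f\in(0,1)$. Let $r\to\infty$ and $d/r\to\infty$, let $k\ge2$ vary arbitrarily, and suppose that*

$$\frac{\ln(N/k)}{r\ln(d/r)}\longrightarrow\theta.$$

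*Then*

$$\sigma^*(N,k,d,r)\longrightarrow\begin{cases}1&\text{if } 0<\theta\le1-f,\\ (1-f)/\theta&\text{if } 1-f<\theta<1,\\ 0&\text{if } \theta>1.\end{cases}$$

**Proof:** Write $W=r\ln(d/r)$, so that $r=o(W)$. Fix an integer $m>1/f$. We have $\ln B(md,r)\le(1+o(1))W$, and so (4) settles the case $\theta>1$. From now on, let $0<\theta<1$.

For the upper bound, fix $\theta'\in(0,\theta)$ and take $a=\lfloor\theta'r\rfloor$. Then

$$\ln B(md,a)\le(\theta'+o(1))W,\qquad \ln(2^rQ)=O(r\ln\ln(d/r))=o(W).$$

The second term of (3) tends to zero, so $\limsup\sigma^*\le(1-f+1/m)/\theta'$. Let $m\to\infty$ and $\theta'\to\theta$, and recall that $\sigma^*\le1$.

For the lower bound, fix $\theta'\in(\theta,1)$. In Lemma 1, take $n=r$ and

$$a=\lceil\theta'r\rceil,\quad b=\Big\lfloor\frac{(1-f)r}2\Big\rfloor,\quad L=\Big\lfloor\frac d{2r}\Big\rfloor,\quad A=\Big\lfloor N\min\Big\{\frac1r,\frac{1-f}{a+1}\Big\}\Big\rfloor.$$

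Since $\ln L^a=(\theta'+o(1))W$, we eventually have $(k-1)L^a\ge N$. Also $N/r\to\infty$, so (1) eventually holds. The number $q$ stays bounded, so $d$ attributes suffice. It follows that

$$\liminf\sigma^*\ge\lim\frac{rA}N=\min\Big\{1,\frac{1-f}{\theta'}\Big\}.$$

Letting $\theta'\to\theta$ completes the proof. ∎

The guarantee in the middle regime cannot be obtained from the grid analyzed in [1]. To see this for $f=1/2$, put $k-1$ records at each point $\pm(1,w)$ with $w\in\{1,\dots,L\}^{r-1}$, and perturb them slightly. Use the attributes $x_1$ and $x_i-tx_1$, for $i\ge2$ and $t$ as in Lemma 1. By symmetry, every median split is a split by sign, and different sites have different sign vectors. The grid therefore suppresses every record, even though $\theta=1$ when $r,L\to\infty$.

## 3 Analysis of Gaussian Clusters

The synthetic experiments in [1] use Gaussian clusters, and find that additional clusters make anonymization easier. We now examine Gaussian data of low rank analytically, beginning with one cluster.

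**Theorem 3** *Fix $f\in(0,1)$. Let the records be independent standard Gaussian vectors $z\in\mathbb R^r$, with attributes $u_1\cdot z,\dots,u_d\cdot z$. Let $r\to\infty$ and $d/r\to\infty$, put $\Lambda=\min\{r,\ln(d/r)\}$, and suppose that $\ln(N/k)/(r\ln\Lambda)\to\gamma>0$.*

1. *If $\gamma>1/2$, then $\sigma(T)\to0$ in probability, for every choice of nonzero vectors $u_j$.*
2. *If $\gamma<1/2$ and the $u_j$ are standard Gaussian vectors, independent of each other and of the records, then $\sigma(T)\to1$ in probability.*

**Proof:** Half-spaces have VC dimension $r+1$, and $N/r\to\infty$. By the Vapnik–Chervonenkis theorem [14], the fraction of records in a slab differs from its Gaussian measure by $o(1)$ in probability, uniformly over all slabs. Call a record *typical* if $\sqrt r/2\le\|z\|\le2\sqrt r$. The expected number of atypical records is $o(N)$. Constants below depend only on $f$.

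For the first part, scale the $u_j$ to unit length. A slab of width $f$ has Gaussian measure less than $f/2$. With probability tending to one, every set on which each attribute varies by at most $f$ is therefore admissible.

Define $K$ as in Lemma 3, using the $u_j$ together with the $r$ coordinate vectors. Then $K$ contains the unit ball, whose volume is at least $(2/\sqrt r)^r$. Combining this with Lemma 3 gives $\operatorname{vol}K\ge(c/\sqrt\Lambda)^r$. Also, $K$ lies in the ball $G$ of radius $2\sqrt r$, whose volume is at most $C^r$.

The packing argument of Lemma 4 now covers $G$ by at most

$$(1+4/f)^r\,\frac{\operatorname{vol}G}{\operatorname{vol}K}\le(C'\sqrt\Lambda)^r=o(N/k)$$

translates of $(f/2)K$. Assign each typical record to a translate containing it. The resulting groups are admissible, and those with fewer than $k$ members hold $o(N)$ records in total.

For the second part, fix $t$ such that $[-t,t]$ has standard Gaussian measure greater than $f$. With probability tending to one, each slab $\{z:|u_j\cdot z|\le t\|u_j\|\}$ holds more than $fN$ records. We say that $u$ *separates* an ordered pair $(x,y)$ if $u\cdot x\le-t\|u\|$ and $u\cdot y\ge t\|u\|$. Call a pair of distinct typical records *close* if no $u_j$ separates it. On the event just described, all pairs of typical records in an admissible set are close.

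Let $y^\perp$ be the component of $y$ orthogonal to $x$, and put $\rho=24t\sqrt{r/\Lambda}$. Given $x$, the vector $y^\perp$ is standard Gaussian in dimension $r-1$. Multiplying its maximum density by the volume of a ball gives

$$P(\|y^\perp\|<\rho)\le\Big(\frac{e\rho^2}{r-1}\Big)^{(r-1)/2}=\Lambda^{-(1/2-o(1))r}.\tag{5}$$

Now fix typical $x,y$ with $\|y^\perp\|\ge\rho$. A standard Gaussian vector $u$ has independent components $g_1$ along $x$, $g_2$ along $y^\perp$, and $u'$ orthogonal to both. For large $\Lambda$, the event

$$-5t\le g_1\le-4t,\qquad \tfrac12\sqrt\Lambda\le g_2\le\tfrac12\sqrt\Lambda+1,\qquad\|u'\|^2\le2r$$

has probability at least $e^{-\Lambda/2}$. On this event, $\|u\|\le2\sqrt r$ for large $r$, because $\Lambda\le r$. Moreover,

$$u\cdot x\le-2t\sqrt r,\qquad u\cdot y\ge-10t\sqrt r+\tfrac12\sqrt\Lambda\,\rho=2t\sqrt r.$$

Thus $u$ separates the pair. Since $d\ge re^\Lambda$, the probability that no $u_j$ separates it is at most $\exp(-re^{\Lambda/2})$. Together with (5), this bounds the expected number of close pairs by $N^2\Lambda^{-(1/2-o(1))r}=o(Nk)$.

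Consider any family of disjoint admissible sets of size at least $k$. A set $S$ in which more than half of the records are typical contains at least $|S|^2/8\ge k|S|/8$ close pairs. The other sets together contain at most twice as many records as there are atypical records. By Markov's inequality, every such family covers only $o(N)$ records, with probability tending to one. ∎

Several clusters can behave very differently, because one cluster can fill the ranges of another.

**Corollary 2** *In the limit of Theorem 2, suppose that $0<\theta<1-f$ and that $r+1$ divides $N$. There are $r+1$ Gaussian distributions on an $r$-dimensional affine space, and $d$ linear attributes, such that drawing $N/(r+1)$ independent records from each distribution gives $\sigma(T)\to1$ in probability. The distributions and attributes depend on the parameters.*

**Proof:** Use the construction of Lemma 1 without passive records, with $n=r+1$, $a=b=\lfloor(1-f)n\rfloor-1$ and $L=\lfloor d/(2n)\rfloor$. Draw each record of class $s$ as $x(s,w)+\varepsilon^2\xi$. Here $w$ is standard Gaussian in $\mathbb R^{J_s}$, and $\xi$ is an independent standard Gaussian vector in the subspace $\sum_i\xi_i=0$. Let $t$ range over the $L-1$ points which divide the normal distribution into equally likely intervals. These thresholds divide the vectors $w$ of each class into $L^a$ equally likely cells.

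The noise does not change the limits in Cases 1 and 2 of Lemma 1. We can therefore choose $\varepsilon$ so small that, with probability at least $1-1/r$, every admissible set lies in one cell of one class. By Markov's inequality, a given record shares its cell with at least $k-1$ others with probability at most $N/((k-1)nL^a)$. This tends to zero because $\ln L^a=(1-f+o(1))\,r\ln(d/r)$. ∎

## 4 Conclusions and Summary

Implicit dimensionality alone does not determine whether a table can be k-anonymized with ranges that each hold a fraction $f$ of the records. For $f\le1/3$, complete failure is possible at rank two. For large $r$ and $d/r$, the threshold $r\approx\ln N/\ln(1/f)$ suggested by [1] is replaced in the worst case by

$$(1-f)\,r\ln(d/r)\approx\ln(N/k).$$

Theorem 2 shows that no example can improve the constant in this relation. A single Gaussian cluster needs far fewer records, but $r+1$ elongated clusters already attain it.

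The results have some limits. They concern range generalization, and give no lower bound on the Euclidean condensation loss which is also studied in [1]. The upper bounds assume that the rank is exactly bounded, although the examples of Lemma 1 remain hard under sufficiently small noise. Finally, for fixed $r$, a gap of one remains between the exponents of Theorem 1 when the fractional part of $(1-f)r$ is less than $f$.
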